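# High-accuracy maximum b-matchings in normed planes and simple polygons in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximum b-matching problem on $n$ points, with the distances between the points as edge weights. For the Euclidean plane, and for any planar norm that can be evaluated in constant time, we find an integer b-matching of at least $1-\varepsilon$ times the maximum weight in deterministic time $n^{1+o(1)}\log^{O(1)}(B/\varepsilon)$ on a real RAM. Here $B$ is the sum of the degree bounds. The same holds for the geodesic metric of a simple polygon with $m$ sides, after $O(m\log m)$ preprocessing and up to a factor polylogarithmic in $m$. The method is exact for polygonal norms with integer data. It is exact with high probability for ordinary Euclidean matchings of independent random points with bounded densities in a square. The main step is to approximate all $n^2$ slacks of a feasible dual solution by the path costs in a network of nearly linear size. When $B$ is even we also obtain a nearly optimal solution of the extended median problem of Tamir and Mitchell, and from it an approximate core allocation for the roommates game.

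*Keywords:* The b-matching problem; Geometric matching; Minimum cost flows; The roommates problem

## 1. Introduction

Let $V$ be a set of $n\ge 2$ points in a metric space with distance function $d$, and let $E$ be the set of pairs of distinct points of $V$. Let $b=(b_v: v\in V)$ be a vector of positive integers with sum $B$. For $x=(x_{uv}: uv\in E)$ put $w(x)=\sum d(u,v)x_{uv}$. The *maximum b-matching problem* is

$$
\text{Maximize } w(x)\quad\text{s.t.}\quad \sum_{u\ne v}x_{uv}\le b_v\ \ \forall v\in V,\qquad x\ge 0\text{ and integer.}\tag{1}
$$

We write $M(b)$ for its optimal value and $\varphi(b)$ for the optimal value of its linear relaxation. By linear programming duality, $\varphi(b)$ is also the value of

$$
\text{Minimize } b\cdot z\quad\text{s.t.}\quad z_u+z_v\ge d(u,v)\ \ \forall u,v\in V.\tag{2}
$$

The constraints with $u=v$ say that $z\ge0$.

Problem (1) is polynomially solvable for arbitrary edge weights, by the work of Edmonds [12] and its successors; see Anstee [1]. For $b\equiv1$ and integer weights at most $U$, scaling takes $O(n^{5/2}\log(nU))$ time on a complete graph [11], and a $(1-\varepsilon)$-approximation takes $O(n^2\varepsilon^{-1}\log\varepsilon^{-1})$ time [10]. Marcotte and Suri [16] found a maximum matching in $O(n\log n)$ time for points on the boundary of a simple polygon.

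Tamir and Mitchell [22] related (1) to location theory. On a tree, and in the rectilinear plane when $B$ is even, $M(b)$ is the value of the weighted median problem. For trees this gave them a linear time algorithm. For planar norms and planar geodesic metrics they proved that $M(b)=\varphi(b)$ when $B$ is even, and they interpreted (2) as a median problem in an extension of the metric space. That result did not come with a fast algorithm. For general point sets in the Euclidean plane, fast heuristics have been developed instead [3,13,21]. The authors of [5] and [21] report knowing no algorithm that improves on the bounds for general graphs.

In this paper we show that in normed planes and simple polygons the problem can be solved to high accuracy in almost linear time. The running time depends only polylogarithmically on $B/\varepsilon$, so it remains $n^{1+o(1)}$ whenever $B$ and $1/\varepsilon$ are polynomial in $n$.

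In Section 2.1 we solve a transportation problem in which each profit is a maximum over a one-parameter family. The key fact is that the slacks of any feasible dual solution can be represented by a small network, up to a factor of two and a tiny additive error. One flow computation in this network then essentially halves the dual error. In Section 2.2 we round the resulting solution by an algorithmic version of the theorem of Tamir and Mitchell. In Section 2.3 we treat odd $B$, for which that theorem fails.

Section 3 applies these results to normed planes (Theorems 12 and 14), polygonal norms (Theorem 15) and simple polygons (Theorem 16). Section 4 deals with the roommates game. We do not obtain a worst-case exact algorithm for Euclidean distances, and we do not cover polygons with holes.

Unless stated otherwise, running times refer to the real RAM with square roots. All algorithms are deterministic. Throughout, $0<\varepsilon<1$, $e_v$ is the unit vector of $v$, and

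$$D=\max_{v\in V} d(v_0,v)$$

for a fixed $v_0\in V$. All distances in $V$ are at most $2D$, and $M(b)\ge D$. An additive error of $\varepsilon D$ is therefore a relative error of at most $\varepsilon$.

## 2. Maximum b-matchings and network flows

### 2.1. The transportation problem with tunnels

Let $\Theta=\{1,\dots,K\}$. A *circular interval* is a set of cyclically consecutive elements of $\Theta$, possibly empty or all of $\Theta$. A *tunnel system* is a family of functions $g_v:\Theta\to\mathbb R$, $v\in V$, such that

$$
\{\theta: g_u(\theta)-g_v(\theta)\ge t\}\ \text{ is a circular interval for all }u,v\in V,\ t\in\mathbb R.\tag{3}
$$

It defines the profits

$$c(u,v)=\max_{\theta\in\Theta}\,\bigl(g_u(\theta)-g_v(\theta)\bigr).$$

We call the elements of $\Theta$ *tunnels*. The term and this way of writing distances come from Barvinok et al. [2], who used a fixed number of tunnels for the maximum traveling salesman problem.

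Here $K$ may be far larger than $n$, and the functions are given implicitly. A *query* either evaluates $g_v(\theta)$ or returns a maximizer of $g_u-g_v$. The set in (3) can be found with $O(\log K)$ queries. Indeed, unless it is empty or all of $\Theta$, it contains a maximizer of $g_u-g_v$ and misses a maximizer of $g_v-g_u$. Its two ends are then located by binary search between these tunnels.

Let $r,r'$ be nonnegative integer vectors on $V$ with $\sum r'_v\le\sum r_v\le B$. Add a dummy column $0$ with profits $c(u,0)=0$ and demand $r'_0=\sum_{V} r_v-\sum_{V} r'_v$. Consider the transportation problem

$$
\text{Maximize } c(X)=\sum_{u,v}c(u,v)X_{uv}\quad\text{s.t.}\quad \sum_vX_{uv}=r_u,\quad \sum_uX_{uv}=r'_v,\quad X\ge0,\tag{4}
$$

with rows $u\in V$ and columns $v\in V\cup\{0\}$. Prices $(p,q)$ are *feasible* if all the *slacks*

$$s(u,v)=p_u+q_v-c(u,v)$$

are nonnegative. Their value is $\Phi=r\cdot p+r'\cdot q$. Every feasible $X$ satisfies

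$$
\Phi-c(X)=s(X),\qquad\text{where } s(X)=\sum_{u,v}s(u,v)X_{uv}.\tag{5}
$$

We will need the following theorem of van den Brand et al. [6], which is the deterministic version of a result of Chen et al. [9].

**Theorem 1.** *Consider a feasible minimum cost flow problem with $N$ arcs, whose demands, capacities and costs are integers of absolute value at most $U$. An integer optimal flow can be found in time $N^{1+o(1)}\log^{O(1)}(2U)$.*

We apply it to uncapacitated acyclic networks, and we also need optimal node potentials $\pi$. These satisfy $\pi(j)-\pi(i)\le\text{cost}(i,j)$ on every arc, with equality on the arcs that carry flow. They are obtained by one more application of the theorem, as follows.

Take the residual network, which has no negative cycle. Join a new root to every node by an arc of cost zero, and send one unit from the root to every node at minimum cost. The support of this flow reaches every node, and it contains only arcs that are tight for the distances from the root. A search of the support therefore yields these distances, and they serve as $\pi$.

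Next consider a list of functions $f_1,\dots,f_h$ on $\Theta$. Suppose that all have the form $\text{const}-g_v$, or that all have the form $\text{const}+g_v$. A point $v$ may occur more than once. The *owner* of $\theta$ is the least $i$ that minimizes $f_i(\theta)$. A *piece* of the envelope $\min_i f_i$ is a maximal interval of $1,\dots,K$ with a single owner. The next lemma is standard (see [19]).

**Lemma 2.** *The envelope has at most $2h-1$ pieces. It can be computed from the envelopes of the two halves of the list with $O(h\log(2K))$ queries and other operations.*

**Proof.** Let $i<j$. The tunnels owned by $i$ lie in the circular interval $\{f_i\le f_j\}$, and those owned by $j$ lie outside it. Hence the sequence of owners of the pieces has no subsequence $i,j,i,j$ or $j,i,j,i$. It is a Davenport–Schinzel sequence of order two, so its length is at most $2h-1$.

To merge two envelopes, form the common refinement of their pieces. On each of its $O(h)$ intervals only two functions compete, and they are compared by finding one set of the form (3). □

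We can now construct the network. Put $H=2\lceil\log_2n\rceil+1$.

**Lemma 3.** *Let $(p,q)$ be feasible prices, let $\delta>0$, and let $k$ be a positive integer. There is an acyclic network with $O(kn\log^2n)$ nodes and arcs, with a source for each row and a sink for each column, that has the following properties. Its arc costs lie in $\{0,1,2,4,\dots,2^k\}$, its paths have at most $H$ arcs, and for every row $u$ and column $v$:*

(i) *some path from $u$ to $v$ has a cost $\ell$ with $\delta\ell\le s(u,v)$;*

(ii) *every path from $u$ to $v$ of cost $\ell<2^k$ satisfies $s(u,v)\le2\delta\ell+H\delta$.*

*The network can be built with $kn\log^{O(1)}(nK)$ queries and other operations.*

**Proof.** For $t\ge0$ let $\rho(t)$ be the largest member of $\{0,1,2,4,\dots,2^k\}$ that does not exceed $t/\delta$. Then

$$
\delta\rho(t)\le t,\qquad\text{and}\qquad t\le2\delta\rho(t)+\delta\ \text{ whenever }\rho(t)<2^k.\tag{6}
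$$

The dummy column is reached only by direct arcs, one from each source $u$, of cost $\rho(s(u,0))$. For this column (i) and (ii) follow from (6).

For $u,v\in V$ put $f_u=p_u-g_u$ and $f'_v=q_v+g_v$. Then

$$
s(u,v)=\min_\theta\,\bigl(f_u(\theta)+f'_v(\theta)\bigr).\tag{7}
$$

Take a balanced binary tree with leaf set $V$, and identify each of its nodes with the set $S$ of leaves below it. Let

$$F_S=\min_{u\in S}f_u,\qquad F'_S=\min_{v\in S}f'_v.$$

If $T$ is a child of $S$, then $F_T-F_S\ge0$ and $F'_T-F'_S\ge0$. Since the prices are feasible, (7) also gives $F_V+F'_V\ge0$.

*The row side.* For each $S$ we define a partition $\mathcal P_S$ of $1,\dots,K$ into intervals. For a leaf it consists of the single interval $\Theta$. If $S$ has children $T_1,T_2$, then $\mathcal P_S$ has all the cuts of $\mathcal P_{T_1}$ and $\mathcal P_{T_2}$. It also has a cut wherever $\rho(F_{T_1}-F_S)$ or $\rho(F_{T_2}-F_S)$ changes its value.

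We claim that there are $O(k|S|)$ cuts of the latter kind. By Lemma 2, the pieces of $F_{T_1}$ and $F_{T_2}$ have a common refinement with $O(|S|)$ intervals. On one such interval, $F_{T_1}=f_u$ and $F_{T_2}=f_{u'}$ for fixed $u,u'$, so that

$$F_{T_1}-F_S=\max(0,f_u-f_{u'}).$$

The value of $\rho(F_{T_1}-F_S)$ there is determined by membership in the $k+1$ circular intervals $\{f_u-f_{u'}\ge2^j\delta\}$, $0\le j\le k$. The same holds for $T_2$. This proves the claim and shows how to find the cuts. Summing over $S$ and its descendants gives

$$|\mathcal P_S|=O(k|S|\log n).$$

Create a network node $(S,I)$ for each $I\in\mathcal P_S$. For each child $T$ of $S$ there is a unique $J\in\mathcal P_T$ with $J\supseteq I$. Add an arc from $(T,J)$ to $(S,I)$ whose cost is the constant value of $\rho(F_T-F_S)$ on $I$. The source of row $u$ is $(\{u\},\Theta)$.

*The column side.* Build partitions $\mathcal P'_S$ and a second, disjoint network in the same way from the functions $F'_S$. Reverse all its arcs. Its leaves are the sinks.

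*The middle.* Take the common refinement of $\mathcal P_V$ and $\mathcal P'_V$, and cut it further wherever $\rho(F_V+F'_V)$ changes. On each of $O(n)$ intervals we have $F_V+F'_V=p_u+q_v+g_v-g_u$ for fixed $u,v$. Thus there are $O(kn)$ further cuts, and they are found as before.

For each resulting interval $I$ add one *middle arc*, whose cost is the value of $\rho(F_V+F'_V)$ on $I$. It leads from the row node $(V,J)$ with $J\supseteq I$ to the column node $(V,J')$ with $J'\supseteq I$.

Since $\sum_S|S|=O(n\log n)$, the network has the stated size and construction time.

Consider a path from source $u$ to sink $v$. It climbs the row tree, crosses a middle arc belonging to some interval $I$, and descends the column tree. Its intervals shrink on the way up and grow on the way down, so they all contain $I$. Choose $\theta\in I$. The costs of the arcs of the path are the values of $\rho$ at the nonnegative numbers

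$$F_T(\theta)-F_S(\theta),\qquad F_V(\theta)+F'_V(\theta),\qquad F'_T(\theta)-F'_S(\theta).$$

In the first expression $(T,S)$ runs over the tree edges above $u$, and in the last over those above $v$. The sum of all these numbers telescopes to $f_u(\theta)+f'_v(\theta)$, which is at least $s(u,v)$. Now (ii) follows from (6).

Conversely, each $\theta$ determines a path from $u$ to $v$, through the intervals that contain it. Choosing a minimizer in (7) gives (i). □

**Theorem 4.** *Suppose that $|c(u,v)|\le R$ for all $u,v$. Let $0<\xi\le R$ and $L=\log(nBKR/\xi)$. One can find an integer feasible solution $X$ of (4), with $nL^{O(1)}$ positive entries, and feasible prices with $\Phi-c(X)\le\xi$. This takes $nL^{O(1)}$ queries and $n^{1+o(1)}L^{O(1)}$ further time.*

**Proof.** Put $\delta=\xi/(5HB)$, and let $k$ be the least integer with $2^k\delta>2RB$. Then $k=O(L)$.

For feasible prices, let $\Delta$ be $\Phi$ minus the optimal value of (4). By (5), $\Delta$ is the minimum of $s(X)$ over all feasible $X$. We start from $p\equiv R$ and $q\equiv0$, for which $\Delta\le2RB$. We then perform $k+1$ rounds, none of which increases $\Delta$.

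In one round, build the network of Lemma 3 for the current prices. Find an integer minimum cost flow with supplies $r$ and demands $r'$, together with optimal potentials $\pi$. Let $W\ge0$ be its cost. Routing an optimal solution of (4) along the paths in (i) shows that

$$\delta W\le\Delta<2^k\delta.$$

Decompose the flow into paths with integer amounts, and let $X_{uv}$ be the total amount sent from $u$ to $v$. Each path used costs at most $W<2^k$. By (ii),

$$
\Delta\le s(X)\le2\delta W+H\delta B\le2\Delta+H\delta B.\tag{8}
$$

Now replace $p_u$ by $p_u+\delta\pi(\text{source }u)$ and $q_v$ by $q_v-\delta\pi(\text{sink }v)$. The slack $s(u,v)$ decreases by

$$\delta\bigl(\pi(\text{sink }v)-\pi(\text{source }u)\bigr).$$

This is at most $\delta$ times the cost of any path from $u$ to $v$, so by (i) the new prices are feasible. The value $\Phi$ decreases by exactly $\delta W$. By (8), the new error is

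$$\Delta-\delta W\le\tfrac12\Delta+\tfrac12H\delta B.$$

After $k$ rounds we therefore have

$$\Delta\le2^{-k}\cdot2RB+H\delta B\le2H\delta B.$$

Return these prices, together with the matrix $X$ computed from them in round $k+1$. By (5) and (8), $\Phi-c(X)\le5H\delta B=\xi$.

It remains to carry out the path decomposition quickly. Start with one packet at each source, labeled by that source, and process the nodes in topological order. At each node fill the outgoing arcs one after another with the packets that have arrived. This splits at most one packet per arc. A network with $N$ arcs thus produces at most $n+N$ packets, each of which travels over at most $H$ arcs. The bounds now follow from Lemma 3 and Theorem 1. □

**Remark 5.** Repeatedly solving a residual problem crudely is the principle of cost scaling, and of the boosting methods of Sherman [20] and Zuzic [24] for transshipment. Cabello et al. [7] combine almost linear flow algorithms with compressed geometric graphs for unweighted and bottleneck matching. The contribution here is Lemma 3. It relies on the feasibility of the prices, which makes every term of the telescoping sum nonnegative. The terms can then be rounded separately without cancellation.

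### 2.2. Rounding in the plane

From now on $d$ is a metric on a subset $P$ of the plane that contains $V$, and it has the following property.

(G) Any two points $u,v\in P$ are joined by a continuous curve in $P$ all of whose points $o$ satisfy $d(u,o)+d(o,v)=d(u,v)$.

We call such a curve a *geodesic*. A tunnel system has *accuracy* $\eta\ge0$ if

$$d(u,v)-\eta\le c(u,v)\le d(u,v)\qquad\text{for all }u,v\in V.$$

For a matrix $X$ we write $w(X)=\sum_{u,v\in V}d(u,v)X_{uv}$.

The next lemma is a form of Lemmas 11 and 17 of [22]. We include a proof because we need it without any assumption of general position. The proof is a winding number version of van Kampen's parity argument. Carrus et al. [8] use a similar angle sum for straight segments; they also point out a closely related theorem of Serdyukov.

**Lemma 6.** *Let $u_1,\dots,u_h$ and $v_1,\dots,v_l$ be cyclic sequences of points of $P$, not necessarily distinct, with $h$ and $l$ odd. Suppose that*

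$$\alpha_i+\alpha_{i+1}\le d(u_i,u_{i+1}),\qquad \beta_j+\beta_{j+1}\le d(v_j,v_{j+1})$$

*for all $i,j$. Then $d(u_i,v_j)\ge\alpha_i+\beta_j$ for some $i,j$.*

**Proof.** Let $\gamma_{ij}$ be a geodesic from $u_i$ to $v_j$. Suppose that $\gamma_{ij}$ meets $\gamma_{i+1,j'}$ for some $i,j$ and $j'=j\pm1$. The triangle inequality at a common point gives

$$d(u_i,v_j)+d(u_{i+1},v_{j'})\ge d(u_i,u_{i+1})+d(v_j,v_{j'})\ge\alpha_i+\beta_j+\alpha_{i+1}+\beta_{j'},$$

and the lemma follows. Assume therefore that all these pairs of curves are disjoint.

For a curve $\gamma$ that avoids a point $o$, let $\omega(\gamma,o)$ be the total change of the argument of $\gamma(t)-o$. Let $\gamma$ go from $u$ to $v$, let $\gamma'$ go from $u'$ to $v'$, and suppose that they are disjoint. Then $\gamma'(t')-\gamma(t)$ has a continuous argument on the parameter square. Following the boundary of the square in both ways from $(0,0)$ to $(1,1)$ gives

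$$\omega(\gamma',u)-\omega(\gamma,u')=\omega(\gamma',v)-\omega(\gamma,v').$$

In particular,

$$
\begin{aligned}
\omega(\gamma_{i+1,j+1},u_i)-\omega(\gamma_{ij},u_{i+1})&=\omega(\gamma_{i+1,j+1},v_j)-\omega(\gamma_{ij},v_{j+1}),\\
\omega(\gamma_{i+1,j},u_i)-\omega(\gamma_{i,j+1},u_{i+1})&=\omega(\gamma_{i+1,j},v_{j+1})-\omega(\gamma_{i,j+1},v_j).
\end{aligned}
$$

The two left-hand sides have the same sum over $j$. Equating the sums of the right-hand sides gives $\Omega_{i+1}=-\Omega_i$, where

$$\Omega_i=\sum_j\bigl(\omega(\gamma_{i,j+1},v_j)-\omega(\gamma_{ij},v_{j+1})\bigr).$$

Since $h$ is odd, $\Omega_i=0$. Modulo $2\pi$, however, the $j$th term of $\Omega_i$ equals

$$\pi+\arg(u_i-v_{j+1})-\arg(u_i-v_j).$$

Hence $\Omega_i\equiv l\pi\equiv\pi\pmod{2\pi}$, a contradiction. □

Let $X$ be a nonnegative integer matrix on $V\times V$ whose row and column sums are both $b$. Forgetting directions turns $X$ into a multigraph with $B$ edges, weight $w(X)$ and degrees $2b_v$, where a loop counts twice. Set aside pairs of parallel edges as long as possible. All degrees in the remaining graph are even, so each of its nonempty components has an Euler tour. We call these the *tours of $X$*. There are at most $n$ of them, and the number of odd tours has the parity of $B$.

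**Lemma 7.** *Let $B$ be even, and allow $b$ to have zero entries. Then $M(b)=\varphi(b)$. Moreover, suppose that we are given a tunnel system of accuracy $\eta$ and a matrix $X$ as above with $N$ positive entries. Then an integer b-matching $x$ with*

$$w(x)\ge\tfrac12w(X)-\tfrac12n\eta$$

*can be found with $(n+N)\log^{O(1)}(nK)$ queries, distance evaluations and other operations.*

**Proof.** Put into $x$ one edge from each pair that was set aside. From each even tour take the heavier of its two sets of alternate edges. Group the odd tours in pairs.

Let $u_1,\dots,u_h$ and $v_1,\dots,v_l$ be one such pair. Since $h$ and $l$ are odd, the equations

$$\alpha_i+\alpha_{i+1}=d(u_i,u_{i+1}),\qquad\beta_j+\beta_{j+1}=d(v_j,v_{j+1})$$

have unique solutions, which are found in linear time. Put $F=\min_i(\alpha_i-g_{u_i})$ and $F'=\min_j(\beta_j+g_{v_j})$. By Lemma 6,

$$-\min_\theta\,\bigl(F(\theta)+F'(\theta)\bigr)=\max_{i,j}\,\bigl(c(u_i,v_j)-\alpha_i-\beta_j\bigr)\ge-\eta.$$

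The two owners of a minimizing $\theta$ form a maximizing pair $(i,j)$. We compute both envelopes by Lemma 2 and test the $O(h+l)$ pairs of owners of overlapping pieces. This yields $i,j$ with $d(u_i,v_j)\ge\alpha_i+\beta_j-\eta$.

Put the edge $u_iv_j$ into $x$, and match the other positions of each of the two tours in consecutive pairs. These edges weigh at least $\sum\alpha_i+\sum\beta_j-\eta$, which is half the length of the two tours minus $\eta$.

Every position of every tour is now covered exactly once. So each $v$ has degree $b_v$, and deleting the loops leaves a b-matching of the same weight. There are at most $n/2$ pairs of odd tours, which gives the stated bound.

Finally, a fractional b-matching $x$ gives a matrix with row and column sums $b$ and weight $2w(x)$: put $X_{uv}=X_{vu}=x_{uv}$, and place the unused capacity on the diagonal. Conversely, such a matrix $X$ gives the fractional b-matching $x_{uv}=(X_{uv}+X_{vu})/2$. Hence the transportation problem with profits $d$ has value $2\varphi(b)$. Apply the construction above to an integer optimal $X$, using the pairs supplied by Lemma 6 itself. Nothing is lost, so $M(b)=\varphi(b)$. □

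### 2.3. The b-matching problem with an odd total

If $B$ is odd, every b-matching leaves some node unsaturated, so

$$M(b)=\max_vM(b-e_v).$$

Trying all $v$ would cost a factor of $n$. We show that two transportation problems suffice to choose $v$.

**Lemma 8.** *Let $B$ be odd. Let $X$ be an integer solution of (4) with $r=r'=b$, and let $u$ be a point on an odd tour of $X$. Let $Y$ be an integer solution of (4) with $r=b$ and $r'=b-e_u$, and let $v$ be the row with $Y_{v0}=1$. Suppose that $X$ and $Y$ are both within $\zeta$ of optimal for the profits $d$. Then*

$$M(b-e_v)\ge M(b)-2\zeta.$$

**Proof.** The proof consists of three claims.

**Claim 1.** *Some feasible solution $z$ of (2) satisfies both $b\cdot z=\varphi(b)$ and $(b-e_v)\cdot z=\varphi(b-e_v)$.*

*Proof.* Take an optimal transportation plan with both margins equal to $b-\frac12e_v$. View it as a flow with margins $b$ that sends $\frac12$ along an extra arc from row $v$ to column $v$, of capacity one and profit zero. It is a convex combination of integer flows, and those that use the extra arc have total coefficient $\frac12$. Hence

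$$\varphi(b-\tfrac12e_v)\le\tfrac12\varphi(b)+\tfrac12\varphi(b-e_v).$$

Let $z$ be optimal in (2) for $b-\frac12e_v$. The inequalities $b\cdot z\ge\varphi(b)$ and $(b-e_v)\cdot z\ge\varphi(b-e_v)$ must then both be equalities. □

**Claim 2.** $M(b-e_u)\ge(b-e_u)\cdot z-\zeta$.

*Proof.* Give each edge or loop $ij$ the slack $z_i+z_j-d(i,j)\ge0$. The multigraph of $X$ has total slack $2b\cdot z-w(X)\le\zeta$.

Assign the value $\frac12$ to each edge outside the chosen odd tour. On that tour assign the value one to the alternate edges that cover all positions except one occurrence of $u$, and zero to the others. The resulting degrees are exactly $b-e_u$, and the weighted slack is at most $\zeta$. Thus $\varphi(b-e_u)\ge(b-e_u)\cdot z-\zeta$. By Lemma 7, $\varphi(b-e_u)=M(b-e_u)$. □

**Claim 3.** $w(Y)\ge M(b)+M(b-e_u)-\zeta$.

*Proof.* Superimpose a maximum b-matching and a maximum $(b-e_u)$-matching. The resulting multigraph has degrees at most $2b-e_u$. Orient it so that the indegree and outdegree of each node differ by at most one. Both are then at most $b_i$ at each node $i$, and at $u$ one of them is at most $b_u-1$. After reversing all edges if necessary, this is the indegree.

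The oriented edges form a matrix with row sums at most $b$ and column sums at most $b-e_u$. Since $d\ge0$, it can be completed without loss to a feasible solution of the problem solved by $Y$. □

On $V\times V$, the matrix $Y$ has row sums $b-e_v$ and column sums $b-e_u$. By the feasibility of $z$, Claims 1 and 2, and Lemma 7,

$$w(Y)\le(b-e_v)\cdot z+(b-e_u)\cdot z\le M(b-e_v)+M(b-e_u)+\zeta.$$

Comparing this with Claim 3 proves the lemma. □

**Remark 9.** The proof of Claim 1 applies to every $v$. For odd $B$ it therefore gives

$$M(b)=\varphi(b)-\min_{v\in V}\max\{z_v: z\text{ optimal in (2)}\}.$$

In the language of [22], one leaves unsaturated a node whose greatest distance from an extended median is smallest. This is the planar counterpart of the rule for trees in [22, Remark 5].

We now combine the three steps.

**Theorem 10.** *Suppose that $d$ satisfies* (G)*, and that a tunnel system of accuracy $\eta=\varepsilon D/(6B)$ is given. Let $L=\log(BK/\varepsilon)$. One can find an integer b-matching $x$ with*

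$$w(x)\ge M(b)-\varepsilon D.$$

*If $B$ is even, one can also find a feasible solution $z$ of (2) with*

$$b\cdot z\le w(x)+\varepsilon D.$$

*This takes $nL^{O(1)}$ queries and distance evaluations, and $n^{1+o(1)}L^{O(1)}$ further time.*

**Proof.** We use Theorem 4 with $R=2D$ and $\xi=\eta B$.

First let $B$ be even. Take $r=r'=b$, obtain $X$ and $(p,q)$, and round $X$ to $x$ by Lemma 7. Put $z_v=(p_v+q_v+\eta)/2$. For all $u,v\in V$,

$$z_u+z_v\ge\tfrac12\bigl(c(u,v)+c(v,u)\bigr)+\eta\ge d(u,v).$$

Since $c(X)\le w(X)$ and $n\le B$,

$$M(b)\le b\cdot z=\tfrac12(\Phi+\eta B)\le\tfrac12w(X)+\eta B\le w(x)+\tfrac32\eta B.$$

Now let $B$ be odd. A solution within $\xi$ of optimal for $c$ is within $\zeta=2\eta B$ of optimal for $d$. Two applications of Theorem 4 therefore produce the node $v$ of Lemma 8. Apply the even case to $b-e_v$, with the same $\eta$ and $\xi$. The total loss is at most $2\zeta+\frac32\eta B<\varepsilon D$. □

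## 3. Planar metrics

Tunnel systems arise whenever geodesics can be prolonged to the boundary of a region without holes.

**Lemma 11.** *Let $P$ be a closed simple polygon, and let $d$ be a metric on $P$ that satisfies* (G)*. Suppose that for all $u,v\in V$ there is a boundary point $o=o(u,v)$ with*

$$d(u,o)=d(u,v)+d(v,o).$$

*Let $\Theta$ be a finite set of boundary points, in cyclic order, such that every boundary point is within distance $\eta/2$ of $\Theta$. Then $g_v(\theta)=d(v,\theta)$ is a tunnel system of accuracy $\eta$. Of two consecutive tunnels that enclose $o(u,v)$, one maximizes $g_u-g_v$.*

**Proof.** Put $\psi(y)=d(u,y)-d(v,y)$. If $y$ lies on a geodesic from $v$ to $\theta$, then

$$\psi(y)\ge d(u,\theta)-d(y,\theta)-d(v,y)=\psi(\theta).$$

Similarly, $\psi\le\psi(\theta)$ on a geodesic from $u$ to $\theta$.

Suppose that boundary points $\theta_1,\theta_2,\theta_3,\theta_4$, in this cyclic order, satisfy

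$$\psi(\theta_1),\psi(\theta_3)\ge t>\psi(\theta_2),\psi(\theta_4).$$

Then $\psi\ge t$ on a curve from $\theta_1$ through $v$ to $\theta_3$, and $\psi<t$ on a curve from $\theta_2$ through $u$ to $\theta_4$. Two such curves in $P$ must meet, a contradiction. So each set $\{\psi\ge t\}$ meets the boundary in a connected set, which proves (3).

Everywhere $\psi\le d(u,v)$, with equality at $o$. Also $|\psi(y)-\psi(y')|\le2d(y,y')$. This gives the accuracy.

Finally, for any tunnel $\theta$, the part of the boundary on which $\psi\ge\psi(\theta)$ is connected and contains both $\theta$ and $o$. It therefore contains one of the two tunnels that enclose $o$. □

### 3.1. The Euclidean plane and other normed planes

**Theorem 12.** *Let $d$ be given by the Euclidean norm, or by any norm on $\mathbb R^2$ that can be evaluated in constant time. An integer b-matching $x$ with*

$$w(x)\ge M(b)-\varepsilon D\ge(1-\varepsilon)M(b)$$

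*can be found in time $n^{1+o(1)}\log^{O(1)}(B/\varepsilon)$. If $B$ is even, a feasible solution $z$ of (2) with $b\cdot z\le w(x)+\varepsilon D$ is found as well.*

**Proof.** Let $P$ be the convex hull of $V$. Line segments are geodesics, so (G) holds. If $P$ is a segment, the distances to its two endpoints form a tunnel system of accuracy zero.

Otherwise, let $o(u,v)$ be the point where the ray from $u$ through $v$ leaves $P$. (For $u=v$ any boundary point will do.) It is found in $O(\log n)$ time. Each side of $P$ has length at most $2D$. Divide each side into $A$ equal parts, where $A$ is the least power of two with $A\ge12B/\varepsilon$, and let $\Theta$ consist of the endpoints of the parts. These points are never listed; each is computed from its index when needed.

By Lemma 11 we obtain a tunnel system of accuracy $\varepsilon D/(6B)$, with $K=O(nB/\varepsilon)$ and query time $O(\log(nB/\varepsilon))$. Now apply Theorem 10. □

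For comparison, the integrality theorem of [22] also makes two older approaches available in the Euclidean plane. One can approximate the circle by $O(\varepsilon^{-1/2})$ directions and join every point to every tunnel. That network has about $n/\sqrt\varepsilon$ arcs, which is already quadratic for $\varepsilon=n^{-2}$. Alternatively, one can adapt the geometric bipartite algorithms for minimization, with farthest neighbors in place of nearest neighbors. For $b\equiv1$ these perform about $n^2$ neighbor operations to find an exact solution [23], or about $n^{3/2}\log(n/\varepsilon)$ with scaling [18]. Theorem 12 lowers the exponent for high accuracy to $1+o(1)$.

**Remark 13.** In the Euclidean case the real RAM is only a convenience. Let the coordinates be rationals of at most $\lambda$ bits, and replace $R$ and $\eta$ by suitable powers of two within constant factors of them. Tunnels and prices are then rationals of $O(\lambda+\log(B/\varepsilon))$ bits. In Lemma 7, first round the edge lengths of the tours down to multiples of $\eta$. Lemma 6 permits this, and the additional loss is at most $\eta B/2$. Every comparison now involves at most four square roots of such rationals. So the bound of Theorem 12 holds on a word RAM, with an extra factor $\lambda^{O(1)}$.

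A small amount of randomness in the input makes the answer exact. The proof uses the standard method of bounding the gap between the two best solutions, as in Beier and Vöcking [4].

**Theorem 14.** *Let $b\equiv1$, and let the $n$ points be drawn independently from distributions on the unit square whose densities are at most a given $\kappa\ge1$. With probability $1-O(n^{-2})$, a maximum Euclidean matching is found exactly in time $n^{1+o(1)}\log^{O(1)}(2\kappa)$.*

**Proof.** Put $\gamma=(n\kappa)^{-10}$ and apply Theorem 12 with $\varepsilon=\gamma/2$. It suffices to bound the probability that two different matchings are both within $\gamma$ of the optimum. In that event some point $u$ has a partner $v$ in one of them, while in the other it has a partner $v'\ne v$ or no partner.

Fix $u,v,v'$, and condition on the positions of all points except $u$. The best matchings containing $uv$ and $uv'$ weigh $d(u,v)+a$ and $d(u,v')+a'$, where $a,a'$ do not depend on the position of $u$. So $d(u,v)-d(u,v')$ must lie in a fixed interval of length $2\gamma$.

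Use elliptic coordinates $(\mu,\nu)$ with foci $v,v'$, and put $\sigma=d(v,v')/2$. The two distances are $\sigma(\cosh\mu\pm\cos\nu)$, and the area element is at most $\sigma^2\cosh^2\mu\,d\mu\,d\nu$. In the unit square $\sigma\cosh\mu\le\sqrt2$, so the integral over $\mu$ is $O(1)$. The condition confines $\cos\nu$ to an interval of length $\gamma/\sigma$, and hence $\nu$ to a set of measure $O(\sqrt{\gamma/\sigma})$.

The conditional probability is therefore $O(\kappa\sqrt{\gamma/\sigma})$. The expectation of $\sigma^{-1/2}$ is $O(\kappa)$. If $u$ has no partner in the second matching, it is instead confined to an annulus about $v$ of width $2\gamma$, which has probability $O(\kappa\gamma)$. Summing over all choices gives $O(n^3\kappa^2\sqrt\gamma)=O(n^{-2})$. □

### 3.2. Polygonal norms

Let $a_1,\dots,a_K$ be the vertices, in cyclic order, of a convex polygon that is symmetric about the origin, and let $\|y\|=\max_\theta a_\theta\cdot y$. The rectilinear norm is an example with $K=4$. The number $K$ is part of the input.

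**Theorem 15.** *Suppose that the vectors $a_\theta$ and the points of $V$ have integer coordinates of absolute value at most $U$. Then exact optimal solutions of (1) and (2) can be found in time*

$$O(K)+n^{1+o(1)}\log^{O(1)}(BKU).$$

**Proof.** Put $g_v(\theta)=a_\theta\cdot v$. The vertices of a convex polygon that lie in a half-plane are consecutive, so this is a tunnel system with $c=d$. A query takes $O(\log K)$ time.

Use Theorem 4 with $R=4U^2$ and $\xi=\frac12$. The profits are integers, so the matrices it returns are optimal. Lemma 7 with $\eta=0$ and Lemma 8 with $\zeta=0$ now solve (1).

For (2), take the prices obtained for $r=r'=b$. For $0\le t<1$ put

$$p^t_u=\lfloor p_u+t\rfloor,\qquad q^t_v=\lceil q_v-t\rceil.$$

These prices are feasible, because $p^t_u+q^t_v$ is an integer greater than $d(u,v)-1$. Their value is an integer step function of $t$ with $O(n)$ steps, and its mean is $\Phi<2\varphi(b)+1$. Since $2\varphi(b)$ is an integer, a sweep over the steps finds a $t$ with value $2\varphi(b)$. Then $z=(p^t+q^t)/2$ is optimal in (2). □

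### 3.3. Geodesic metrics in a simple polygon

In the next theorem the points may lie anywhere in the polygon. The case of boundary points was solved in [16].

**Theorem 16.** *Let $V$ lie in a simple polygon with $m$ sides, and let $d(u,v)$ be the Euclidean length of the shortest path from $u$ to $v$ inside the polygon. Then the conclusions of Theorem 12 hold, with running time*

$$O(m\log m)+n^{1+o(1)}\log^{O(1)}(mB/\varepsilon).$$

**Proof.** We use two data structures, each built in $O(m\log m)$ time and queried in $O(\log m)$ time. The first returns the length and the last segment of the shortest path between two points [14]. The second returns the first boundary point hit by a ray [15].

Compute $D$. Every shortest path between points of $V$ stays within Euclidean distance $2D$ of $v_0$. Clip the polygon to a square of side $6D$ centered at $v_0$, and let $P$ be the piece that contains these paths. This takes $O(m\log m)$ time and preserves the distances in $V$. The piece $P$ is a simple polygon with $O(m)$ sides, each shorter than $9D$. Build the data structures for $P$. Its geodesic metric satisfies (G).

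If $v$ is on the boundary of $P$, put $o(u,v)=v$. Otherwise, for $u\ne v$, prolong the last segment of the shortest path from $u$ to $v$ until it hits the boundary, and let $o(u,v)$ be the point hit. The prolonged path is locally shortest, and in a simple polygon such a path is shortest. So Lemma 11 applies.

Dividing each side into $O(B/\varepsilon)$ equal parts gives a tunnel system of accuracy $\varepsilon D/(6B)$, with $K=O(mB/\varepsilon)$ and query time $O(\log(mB/\varepsilon))$. Theorem 10 completes the proof. □

### 3.4. Holes and higher dimensions

In a polygon with holes, Lemma 6 and the equality $M(b)=\varphi(b)$ for even $B$ remain valid. A shortest path, however, need not extend to the boundary as a shortest path, so Lemma 11 does not apply. We leave open whether an almost linear algorithm exists there.

In three dimensions the equality $M(b)=\varphi(b)$ itself can fail for even $B$ [22, Examples 20 and 21].

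## 4. The roommates problem

In the roommates game with side payments studied in [22], the players are the points of $V$. A coalition $S$ can secure the weight $f(S)$ of a maximum b-matching among its own members. The *core* consists of the payoff vectors $y$ with

$$\sum_{v\in V}y_v=f(V),\qquad\sum_{v\in S}y_v\ge f(S)\ \text{ for all }S\subseteq V.$$

Following Owen [17], Tamir and Mitchell showed that an optimal solution of (2) yields a core vector whenever $M(b)=\varphi(b)$. The results above make this construction fast.

**Theorem 17.** *Let $B$ be even. In the settings of Theorems 12 and 16, and within the time bounds given there, one can find an integer b-matching $x$ and payoffs $y\ge0$ with*

$$\sum_{v\in V}y_v=w(x),\qquad\sum_{v\in S}y_v\ge(1-\varepsilon)f(S)\ \text{ for all }S\subseteq V.$$

*In the setting of Theorem 15, and within its time bound, one can find a vector in the core.*

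**Proof.** Take $x$ and $z$ from the respective theorem, and put

$$y_v=\frac{w(x)}{b\cdot z}\,b_vz_v.$$

These payoffs sum to $w(x)$. The restriction of $z$ to $S$ is feasible in (2) for the coalition $S$, so $\sum_{v\in S}b_vz_v\ge f(S)$. Since $b\cdot z\ge M(b)\ge D$, we have

$$w(x)\ge b\cdot z-\varepsilon D\ge(1-\varepsilon)\,b\cdot z.$$

This proves the first statement. In the setting of Theorem 15, Lemma 7 gives $w(x)=b\cdot z=f(V)$, so $y$ lies in the core. □
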